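\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\wh}{\widehat}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\ka}{\kappa}
\newcommand{\en}{\epsilon_n}
\newcommand{\hs}{_{\mathrm{HS}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\title{On a Short Proof of the Sharpened Convergence Rate of Generalized Sliced Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Sliced Inverse Regression (GSIR) estimates nonlinear sufficient predictors through a regularized regression operator. \citet{choi2026} showed that, under eigenvalue decay and smoothness conditions, its convergence rate can approach $n^{-1/3}$. We give a short, self-contained proof of their theorem. It consists of one variance bound for a sample covariance and of the equation defining the estimator, written in two ways. It uses no residuals, conditional expectations or exponential inequalities. The proof also needs fewer assumptions and gives a smaller bound: one of the four terms in the original rate can always be dropped, and a second can be dropped whenever that rate tends to zero. The same argument covers the square-root version of GSIR.
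\end{abstract}

\textbf{Keywords}: nonlinear sufficient dimension reduction, Generalized Sliced Inverse Regression, regression operator, Tikhonov regularization, convergence rate

\section{Introduction}

Sufficient dimension reduction (SDR) looks for a few functions of a predictor $X$ given which the response $Y$ is independent of $X$. These functions are linear in the sliced inverse regression of \citet{li1991}. In Generalized Sliced Inverse Regression (GSIR), introduced by \citet{lee2013}, they belong to a reproducing kernel Hilbert space (RKHS). They are obtained from the regression operator $R$, which solves $\Sigma_{XX}R=\Sigma_{XY}$ and is estimated by $\wh R=(\wh\Sigma_{XX}+\en I)^{-1}\wh\Sigma_{XY}$ with $\en\to0$. See \citet{li2018} for a general account.

Under a smoothness condition with index $\beta>0$, \citet{lisong2017} obtained the rate $\en^{\beta\wedge1}+n^{-1/2}\en^{-1}$, which is at best $n^{-1/4}$. The main theorem of \citet[Theorem~3.4]{choi2026} states that, if in addition the eigenvalues of $\Sigma_{XX}$ decay like $j^{-\alpha}$ with $\alpha>1$, then in operator norm
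\begin{equation}\label{eq:ctl}
\|\wh R-R\|=O_p\big(n^{-1/2}\en^{(\beta\wedge1)-1}+\en^{\beta\wedge1}
+n^{-1}\en^{-(3\alpha+1)/(2\alpha)}+n^{-1/2}\en^{-(\alpha+1)/(2\alpha)}\big).
\end{equation}
Their proof adapts that of \citet{sang2026} for function-on-function regression. It identifies a conditional mean in the RKHS, introduces the corresponding residual with two empirical cross-covariance operators, and splits the error into five terms. Three of these are bounded by reference to \citet{sang2026}.

Closely related rates are known for ridge regression with uncentered operators. See \citet{caponnetto2007} for the prediction error, \citet{blanchard2018} and \citet{fischer2020} for the RKHS norm, and \citet{zhuli2022} for conditional mean embeddings. Those proofs use Bernstein inequalities to construct an event on which the regularized sample and population covariances are comparable. This yields exponential tail bounds but requires a lower bound on $\en$, which \eqref{eq:ctl} does not have. \citet{mourtada2022} avoid concentration by using exchangeability and operator convexity; their result concerns the prediction error in a well-specified model.

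In this paper we prove \eqref{eq:ctl} directly. Write $\Delta_{XX}=\wh\Sigma_{XX}-\Sigma_{XX}$ and $\Delta_{XY}=\wh\Sigma_{XY}-\Sigma_{XY}$. The equation defining $\wh R$ has the two equivalent forms
\begin{align}
(\wh\Sigma_{XX}+\en I)(\wh R-R)&=\Delta_{XY}-\Delta_{XX}R-\en R,\label{eq:first}\\
(\Sigma_{XX}+\en I)(\wh R-R)&=\Delta_{XY}-\Delta_{XX}\wh R-\en R.\label{eq:second}
\end{align}
We solve \eqref{eq:second}, leaving $\wh R$ on its right-hand side. The inverse is then nonrandom and acts directly on the two sampling errors, so the variance formula for a sample mean controls both. The price is a factor $\|\wh R\|$, and the crude bound on this factor that follows from \eqref{eq:first} is already enough for \eqref{eq:ctl}.

The ingredients are not new. An identity of type \eqref{eq:first} underlies the $n^{-1/2}\en^{-1}$ bound of \citet{smale2007}, and passing to \eqref{eq:second} amounts to the resolvent identity. Weighting sampling errors by the population resolvent is a standard device, found in \citet{caponnetto2007} and in the analysis of the ridge estimator by \citet{hall2007}. Our variance calculation is of the kind that \citet{sang2026} and \citet{choi2026} apply to their residual term. Our contribution is to show that this one calculation, applied to $\Delta_{XX}$ and $\Delta_{XY}$ themselves, makes the residual and the five-term decomposition unnecessary.

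Section~\ref{sec:background} sets up the operators and the two versions of GSIR. Section~\ref{sec:one} states the main theorem and its consequences for GSIR-I, and Section~\ref{sec:two} treats GSIR-II. Sections~\ref{sec:functional} and~\ref{sec:conclusion} discuss functional data and the scope of the argument. The proofs are in the Appendix, where the first two form the complete proof of \eqref{eq:ctl}.

\section{Background on regression operators and GSIR}\label{sec:background}

\subsection{Setting and notation}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)$ with values in $\Omega_X\times\Omega_Y\subseteq\mathbb R^p\times\mathbb R^q$, and let $E_n$ denote the sample average. The letter $Z$ stands for either $X$ or $Y$. Let $\ka_Z$ be a positive definite kernel on $\Omega_Z$ with RKHS $\mH_Z$.

We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|\hs$ for the Hilbert--Schmidt norm. Thus $\|T\|^2\le\|T\|\hs^2=\sum_j\|T^*e_j\|^2$ for any orthonormal basis $\{e_j\}$ of the space into which $T$ maps. The Moore--Penrose inverse $T^\dagger$ sends each element of the range of $T$ to its preimage in $\ker(T)^\perp$. We set $(f\otimes g)h=\langle g,h\rangle f$, $a\wedge b=\min(a,b)$ and $\sgn0=1$. Throughout, $\en$ is an arbitrary sequence of positive constants tending to zero.

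\subsection{Regression operator}

\begin{assumption}\label{ass:kernel}
The kernels $\ka_X$ and $\ka_Y$ are continuous and bounded by a constant $K>0$.
\end{assumption}

The feature map $z\mapsto\ka_Z(\cdot,z)$ is then continuous, so $\mH_Z$ is separable, and $\|\ka_Z(\cdot,z)\|^2\le K$. Define
\[
\mu_Z=E\{\ka_Z(\cdot,Z)\},\qquad
\Sigma_{XZ}=E[\{\ka_X(\cdot,X)-\mu_X\}\otimes\{\ka_Z(\cdot,Z)-\mu_Z\}].
\]
Replacing $E$ by $E_n$ everywhere, including in the means, gives $\wh\mu_Z$ and $\wh\Sigma_{XZ}$. The operators $\Sigma_{XX}$ and $\wh\Sigma_{XX}$ are positive semidefinite with trace at most $K$, and $\langle f,\Sigma_{XX}f\rangle=\var\{f(X)\}$. We abbreviate
\[
\Delta_{XZ}=\wh\Sigma_{XZ}-\Sigma_{XZ},\qquad A=\Sigma_{XX}+\en I,\qquad \wh A=\wh\Sigma_{XX}+\en I.
\]

\begin{assumption}\label{ass:beta}
$\Sigma_{XY}=\Sigma_{XX}^{1+\beta}S$, where $\beta>0$ and $S:\mH_Y\to\mH_X$ is a bounded linear operator.
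\end{assumption}

The regression operator and its estimator are
\[
R=\Sigma_{XX}^\dagger\Sigma_{XY}=\Sigma_{XX}^{\beta}S,\qquad \wh R=\wh A^{-1}\wh\Sigma_{XY}.
\]
The second expression for $R$ holds because the range of $\Sigma_{XX}^\beta$ is orthogonal to $\ker(\Sigma_{XX})$. In particular, $R$ is bounded and $\Sigma_{XX}R=\Sigma_{XY}$.

\subsection{The two versions of GSIR}

To define the predictors, suppose that $R$ has finite rank $d$. Eigenfunctions are taken to be orthonormal and are ordered by decreasing eigenvalue. GSIR-I estimates the first $d$ eigenfunctions $\phi_j$ of $M=RR^*$ by the first $d$ eigenfunctions $\wh\phi_j$ of $\wh M=\wh R\wh R^*$. GSIR-II starts from
\[
R'=(\Sigma_{XX}^{1/2})^\dagger\Sigma_{XY}=\Sigma_{XX}^{\beta+1/2}S,\qquad
\wh R'=\wh A^{-1/2}\wh\Sigma_{XY}.
\]
Let $\psi_j$ and $\wh\psi_j$ be the first $d$ eigenfunctions of $M'=R'R'^*$ and $\wh M'=\wh R'\wh R'^*$. GSIR-II estimates $\eta_j=(\Sigma_{XX}^{1/2})^\dagger\psi_j$ by $\wh\eta_j=\wh A^{-1/2}\wh\psi_j$.

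\citet{choi2026} pose these eigenvalue problems on the closed span of $\{\ka_X(\cdot,x)-\mu_X:x\in\Omega_X\}$. That subspace contains the ranges of $M$, $\wh M$, $M'$ and $\wh M'$, so their solutions are eigenfunctions in the above sense. Their Section~2.3 gives conditions under which the $\phi_j$, or the $\eta_j$, generate the central $\sigma$-field. Those conditions give the predictors their meaning but play no role in the rates.

\section{Convergence rate of GSIR-I}\label{sec:one}

\subsection{Rate for the regression operator}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $\Sigma_{XX}$.

\begin{assumption}\label{ass:alpha}
There are constants $c>0$ and $\alpha>1$ such that $\lambda_j\le cj^{-\alpha}$ for all $j$.
\end{assumption}

We denote the last term of \eqref{eq:ctl} by
\[
v_n=n^{-1/2}\en^{-(\alpha+1)/(2\alpha)}.
\]
The following lemma is the only probabilistic estimate in the paper.

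\begin{lemma}\label{lem:variance}
Under Assumptions \ref{ass:kernel} and \ref{ass:alpha}, for $Z=X$ and for $Z=Y$,
\[
\|\Delta_{XZ}\|\hs=O_p(n^{-1/2}),\quad
\|A^{-1/2}\Delta_{XZ}\|\hs=O_p(\en^{1/2}v_n),\quad
\|A^{-1}\Delta_{XZ}\|\hs=O_p(v_n).
\]
\end{lemma}

The middle bound is needed only for GSIR-II. Inserting the other two into \eqref{eq:first} and \eqref{eq:second} gives the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:kernel}--\ref{ass:alpha},
\begin{equation}\label{eq:main}
\|\wh R-R\|=O_p\big(\en^{\beta\wedge1}+n^{-1}\en^{-(3\alpha+1)/(2\alpha)}+n^{-1/2}\en^{-(\alpha+1)/(2\alpha)}\big).
\end{equation}
If $v_n\to0$, the middle term can be omitted.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3.4 of \citet{choi2026}. Indeed, \eqref{eq:main} is \eqref{eq:ctl} without its first term, and our three assumptions are their Assumption~2, their Assumption~10 and the upper bound in their Assumption~9. We do not need $\mH_Z$ to be dense in $L_2$ or $R$ to have finite rank.

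To carry both assertions of the theorem forward, put $a_n=1$ if $v_n\to0$, and $a_n=1+n^{-1/2}\en^{-1}$ otherwise. The proof shows that
\begin{equation}\label{eq:rn}
\|\wh R\|=O_p(a_n),\qquad \|\wh R-R\|=O_p(r_n),\qquad\text{where } r_n=\en^{\beta\wedge1}+a_nv_n.
\end{equation}

\subsection{Rate for the eigenfunctions}

The passage to eigenfunctions is classical. We use the following form of the $\sin\theta$ bound of \citet{davis1970}, and include its proof in the Appendix.

\begin{lemma}\label{lem:eigen}
Let $T,\wh T:\mH_Y\to\mH_X$ be bounded operators of finite rank, and let $e=\|\wh T-T\|$. Suppose that $TT^*$ has rank $d$ and distinct nonzero eigenvalues. For $j\le d$, let $(\nu_j,u_j)$ and $(\wh\nu_j,\wh u_j)$ be the $j$th eigenpairs of $TT^*$ and $\wh T\wh T^*$, and let $s_j=\sgn\langle\wh u_j,u_j\rangle$. Then, with $C$ depending only on $T$,
\begin{gather*}
|\wh\nu_j-\nu_j|\le\|\wh T\wh T^*-TT^*\|\le(2\|T\|+e)e,\\
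\|\wh u_j\otimes\wh u_j-u_j\otimes u_j\|\le\|\wh u_j-s_ju_j\|\le Ce.
\end{gather*}
\end{lemma}

Taking $T=R$ and $\wh T=\wh R$ gives the next result, which contains Corollary~3.6 of \citet{choi2026}.

\begin{corollary}\label{cor:one}
Suppose that Assumptions \ref{ass:kernel}--\ref{ass:alpha} hold and that $M$ has rank $d$ and distinct nonzero eigenvalues. Then $\|\wh\phi_j-s_j\phi_j\|=O_p(r_n)$ for $j\le d$, where $s_j=\sgn\langle\wh\phi_j,\phi_j\rangle$. The corresponding eigenprojections obey the same bound.
\end{corollary}

\subsection{Choice of the tuning parameter}

The choice of $\en$ below makes $\en^{\beta\wedge1}$ and $v_n$ of the same order. Then $v_n\to0$, so $r_n=\en^{\beta\wedge1}+v_n$, and we obtain the following.

\begin{corollary}\label{cor:tuning}
Let $b=\beta\wedge1$ and $\en\asymp n^{-\alpha/(2\alpha b+\alpha+1)}$. Then $r_n\asymp n^{-\alpha b/(2\alpha b+\alpha+1)}$ for every $\alpha>1$ and $\beta>0$.
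\end{corollary}

For $\beta\ge1$ the rate is $n^{-\alpha/(3\alpha+1)}$, whose exponent tends to $-1/3$ as $\alpha$ grows. For $\beta\ge(\alpha-1)/(2\alpha)$ the corollary gives the rate in Theorem~3.7 of \citet{choi2026}, and for smaller $\beta$ it improves on their $n^{-\beta/2}$. The exponent is the one already known for ridge regression in the RKHS norm \citep{blanchard2018,fischer2020}.

\section{Convergence rate of GSIR-II}\label{sec:two}

\subsection{Rate for $\wh R'$}

\citet{choi2026} analyze $\wh R'$ through an integral representation of the inverse square root, with separate cases according to $\beta$. Since $\wh R'=\wh A^{1/2}\wh R$, we can reuse \eqref{eq:second} instead.

\begin{theorem}\label{thm:two}
Under Assumptions \ref{ass:kernel}--\ref{ass:alpha}, $\|\wh R'-R'\|=O_p(r_n')$, where
\[
r_n'=\en^{(\beta+1/2)\wedge1}+\en^{1/2}a_nv_n
\le\en^{(\beta+1/2)\wedge1}+n^{-1}\en^{-1-1/(2\alpha)}+n^{-1/2}\en^{-1/(2\alpha)}.
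\]
\end{theorem}

The right-hand side is the rate in their Theorem~4.2, again without its first term. The one additional step is a Hilbert--Schmidt bound for $\wh A^{1/2}-A^{1/2}$, which we verify on eigenvectors. More general perturbation bounds of this type are given by \citet[Appendix~A]{blanchard2019}.

\subsection{Rate for the sufficient predictors}

The next result contains the eigenfunction and predictor rates in Corollaries~4.3 and~4.4 of \citet{choi2026}. As they do, we use the eigenvalue equation to express $\wh\eta_j$ through $\wh R$.

\begin{corollary}\label{cor:two}
Suppose that Assumptions \ref{ass:kernel}--\ref{ass:alpha} hold and that $M'$ has rank $d$ and distinct nonzero eigenvalues. Then, for $j\le d$ and $s_j'=\sgn\langle\wh\psi_j,\psi_j\rangle$,
\[
\|\wh\psi_j-s_j'\psi_j\|=O_p(r_n'),\qquad \|\wh\eta_j-s_j'\eta_j\|=O_p(r_n).
\]
\end{corollary}

\section{Extension to functional SDR}\label{sec:functional}

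The Euclidean setting and the continuity of the kernels serve only to make the spaces $\mH_Z$ separable and the feature maps measurable. All the results therefore hold, with the same proofs, for bounded continuous kernels on separable metric spaces. This covers the functional GSIR of \citet{lisong2017} with such kernels, when $X$ and $Y$ are fully observed elements of separable Hilbert spaces.

\section{Concluding discussion}\label{sec:conclusion}

The sharpened rate rests on one fact: in the direction of an eigenfunction of $\Sigma_{XX}$ with eigenvalue $\lambda$, both sampling errors have mean square $O(\lambda/n)$. This also explains why the first term of \eqref{eq:ctl} is not needed. In \citet{choi2026} that term bounds $(\wh A^{-1}\wh\Sigma_{XX}-A^{-1}\Sigma_{XX})R$. This operator equals $\en\wh A^{-1}(A^{-1}\Delta_{XX})^*R$, and so its norm is $O_p(v_n)$ by Lemma~\ref{lem:variance}.

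The boundedness of the kernels is used in Lemma~\ref{lem:variance}. Our proof therefore does not replace that of \citet{sang2026}, who allow an unbounded kernel and response when the error is independent of $X$. Like \eqref{eq:ctl}, our results are upper bounds in probability; we do not address exponential tails or lower bounds for GSIR.

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:one}}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
Let $\varphi$ be a unit eigenfunction of $\Sigma_{XX}$ with eigenvalue $\lambda\ge0$. Put $\zeta=\varphi(X)-E\varphi(X)$, so that $E\zeta=0$ and $E\zeta^2=\lambda$. By the reproducing property,
\[
\Delta_{XZ}^*\varphi=(E_n-E)\{\zeta\,\ka_Z(\cdot,Z)\}-(E_n\zeta)\,\wh\mu_Z.
\]
A sample mean in a Hilbert space satisfies $E\|(E_n-E)W\|^2\le E\|W\|^2/n$. Since $\|\ka_Z(\cdot,Z)\|^2\le K$ and $\|\wh\mu_Z\|^2\le K$, each of the two terms above has mean squared norm at most $K\lambda/n$. Hence $E\|\Delta_{XZ}^*\varphi\|^2\le4K\lambda/n$. Summing over an orthonormal eigenbasis of $\mH_X$ gives, for $s\ge0$,
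\[
E\|A^{-s}\Delta_{XZ}\|\hs^2\le\frac{4K}{n}\sum_j\frac{\lambda_j}{(\lambda_j+\en)^{2s}}.
\]
For $s=0$ the sum is at most $K$. For $s=1/2$ it is, by Assumption~\ref{ass:alpha}, at most
\[
\int_0^\infty\frac{c\,dx}{c+\en x^\alpha}=\en^{-1/\alpha}\int_0^\infty\frac{c\,du}{c+u^\alpha}=O(\en^{-1/\alpha}).
\]
For $s=1$ it is at most $\en^{-1}$ times this. Markov's inequality gives the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Identity \eqref{eq:first} follows from $\wh A\wh R=\wh\Sigma_{XY}$ and $\Sigma_{XX}R=\Sigma_{XY}$. Subtracting $\Delta_{XX}(\wh R-R)$ from both sides gives \eqref{eq:second}. Since $\|\wh A^{-1}\|\le\en^{-1}$, \eqref{eq:first} and Lemma~\ref{lem:variance} yield
\begin{equation}\label{eq:crude}
\|\wh R\|\le2\|R\|+\en^{-1}\|\Delta_{XY}-\Delta_{XX}R\|=O_p(1+n^{-1/2}\en^{-1}).
\end{equation}
By \eqref{eq:second} and $R=\Sigma_{XX}^\beta S$,
\begin{equation}\label{eq:key}
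\|\wh R-R\|\le\|A^{-1}\Delta_{XY}\|+\|A^{-1}\Delta_{XX}\|\,\|\wh R\|+\en\|A^{-1}\Sigma_{XX}^\beta\|\,\|S\|.
\end{equation}
With $b=\beta\wedge1$, the inequality $t^b\en^{1-b}\le t+\en$ shows that
\begin{equation}\label{eq:bias}
\en\|A^{-1}\Sigma_{XX}^\beta\|\le\sup_{0\le t\le K}\frac{\en t^\beta}{t+\en}\le K^{\beta-b}\en^{b}.
\end{equation}
By Lemma~\ref{lem:variance}, \eqref{eq:crude} and \eqref{eq:bias}, the right-hand side of \eqref{eq:key} is $O_p\{v_n(1+n^{-1/2}\en^{-1})+\en^b\}$. This proves \eqref{eq:main}, and hence \eqref{eq:ctl}.

If $v_n\to0$, then \eqref{eq:key} gives $\|\wh R\|\le\|R\|+o_p(1)(1+\|\wh R\|)$, so that $\|\wh R\|=O_p(1)$. Using this in place of \eqref{eq:crude} removes the middle term of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eigen}]
Let $\delta=\|\wh T\wh T^*-TT^*\|$. Expanding $\wh T=T+(\wh T-T)$ gives $\delta\le(2\|T\|+e)e$, and the min--max principle gives $|\wh\nu_j-\nu_j|\le\delta$. Let $\gamma>0$ be the smallest gap among $\nu_1,\dots,\nu_d,0$, and define $\theta\in[0,\pi/2]$ by $\cos\theta=|\langle\wh u_j,u_j\rangle|$. Expanding $\wh u_j$ in an eigenbasis of $TT^*$, we get
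\[
\gamma\sin\theta\le\|(TT^*-\nu_jI)\wh u_j\|\le\delta+|\wh\nu_j-\nu_j|\le2\delta.
\]
Thus $\sin\theta\le2\gamma^{-1}(2\|T\|+1)e$ if $e\le1$, while $\sin\theta\le e$ trivially if $e>1$. Finally,
\[
\|\wh u_j\otimes\wh u_j-u_j\otimes u_j\|=\sin\theta\le2\sin(\theta/2)=\|\wh u_j-s_ju_j\|\le\sqrt2\sin\theta.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:two}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $D=\wh A^{1/2}-A^{1/2}$. If $A\varphi=t\varphi$, then $(\wh A^{1/2}+t^{1/2}I)D\varphi=(\wh A-tI)\varphi=\Delta_{XX}\varphi$, so that $\|D\varphi\|\le t^{-1/2}\|\Delta_{XX}\varphi\|$. Summing squares over an eigenbasis of $A$ gives $\|D\|\hs\le\|A^{-1/2}\Delta_{XX}\|\hs$.

Identity \eqref{eq:second} says that $A\wh R=\Sigma_{XY}+\Delta_{XY}-\Delta_{XX}\wh R$. Since $\wh R'=A^{1/2}\wh R+D\wh R$, Lemma~\ref{lem:variance} and \eqref{eq:rn} give
\begin{equation}\label{eq:stoch}
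\|\wh R'-A^{-1/2}\Sigma_{XY}\|=\|A^{-1/2}\Delta_{XY}+(D-A^{-1/2}\Delta_{XX})\wh R\|=O_p(\en^{1/2}a_nv_n).
\end{equation}
The remaining error is $R'-A^{-1/2}\Sigma_{XY}=\{I-(A^{-1}\Sigma_{XX})^{1/2}\}\Sigma_{XX}^{\beta+1/2}S$. As $0\le1-\sqrt x\le1-x$ on $[0,1]$, its norm is at most $\en\|A^{-1}\Sigma_{XX}^{\beta+1/2}\|\,\|S\|$. By \eqref{eq:bias} with $\beta+1/2$ in place of $\beta$, this is $O(\en^{(\beta+1/2)\wedge1})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Apply Lemma~\ref{lem:eigen} with $T=R'$, $\wh T=\wh R'$ and $e=\|\wh R'-R'\|$. The first assertion then follows from Theorem~\ref{thm:two}. For the second, fix $\tau>0$ with $(2\|R'\|+\tau)\tau\le\nu_d/2$, and let $C$ denote constants that do not depend on $n$ or the sample.

If $e\le\tau$, then $\wh\nu_j\ge\nu_d/2$. Put $g_j=R'^*\psi_j/\nu_j$ and $\wh g_j=\wh R'^*\wh\psi_j/\wh\nu_j$. Then $\|\wh g_j\|\le C$ and, by Lemma~\ref{lem:eigen}, $\|\wh g_j-s_j'g_j\|\le Ce$. The eigenvalue equations read $\psi_j=R'g_j$ and $\wh\psi_j=\wh R'\wh g_j$, so $\eta_j=Rg_j$ and $\wh\eta_j=\wh R\wh g_j$. Hence
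\[
\|\wh\eta_j-s_j'\eta_j\|\le C(\|\wh R-R\|+e).
\]
The right-hand side is $O_p(r_n)$, because $r_n'\le r_n$ once $\en\le1$.

If $e>\tau$ and $n$ is large, then $\|\wh R'-A^{-1/2}\Sigma_{XY}\|\ge\tau/2$, because the nonrandom operator $A^{-1/2}\Sigma_{XY}$ tends to $R'$. Hence
\[
\|\wh\eta_j-s_j'\eta_j\|\le\en^{-1/2}+\|\eta_j\|\le C\en^{-1/2}\|\wh R'-A^{-1/2}\Sigma_{XY}\|,
\]
and the right-hand side is $O_p(r_n)$ by \eqref{eq:stoch}.
\end{proof}

\end{document}
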